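# Every Bit Is Worth at Most Two Forecasts: The Collaboration Gap on Monotone Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents with different views of a task can communicate through calibrated probabilities. How much more could they learn from some other short conversation? We answer this question for monotone tasks with independent views, such as deciding whether a partly hidden maze can be crossed. Every protocol that sends $B$ bits is at most $2B$ times as informative as the best forecast that one agent can make alone. When each view consists of independent features, a $K$-round protocol moves the posterior by at most $\sigma\sqrt{2KB}$ on average, where $\sigma^2$ is the best improvement in squared loss available to one agent alone. The bounds hold for any number of agents, and in that generality they are tight up to a factor of two and a logarithmic factor, respectively. As a consequence, every monotone Boolean function that is noise sensitive at a polynomial rate requires polynomial communication when its input is divided at random. For random mazes with randomly divided cells, this gives a collaboration gap that no choice of messages can close. One agent with the whole map is always right, while two agents need polynomially many bits to beat guessing by a constant.

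## 1 Introduction

A team of agents often holds enough information to solve a task that no member can solve alone. Davidson et al. (2025) divided the cells of a maze between two language models and found that the pair can do much worse than one model with the whole map. They named this the *collaboration gap*. Shi et al. (2026) proposed calibrated probabilities as a low-bandwidth remedy. They proved that probabilities outperform proposed actions on a chained-parity task, and found in maze experiments that calibrated probabilities can also outperform unrestricted text.

These results compare a few message formats. Agents could also exchange hashes, questions, partial routes, or a code learned for the purpose. When probability exchange makes little progress, we would like to know whether the format or the task is responsible:

> *If calibrated forecasts reveal little, can any short conversation reveal a lot?*

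In general it can. If the answer is the XOR of two private bits, every forecast equals $1/2$, although two bits settle the matter. The agreement literature excludes such examples by assuming that the views are substitutes or satisfy a weak-learning condition (Frongillo et al., 2023; Kong and Schoenebeck, 2023; Collina et al., 2026). Bedaywi et al. (2026) show that these assumptions already make the task solvable with constant communication. Their own guarantees cover arbitrary tasks, but lose a factor exponential in the length of the competing protocol.

The views of a maze are strongly complementary, because a route is useful only if both agents' cells along it are open. Mazes have a different kind of structure: removing a wall never destroys a route. We show that this monotonicity is enough to compare one forecast with every protocol, at a loss that is only linear in the protocol's length.

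### 1.1 Our contributions

We define the *value* of a conversation as the average distance by which it moves the posterior away from the prior. We prove three results.

1. **One forecast bounds every conversation (Section 3).** On a monotone task with independent views, $B$ bits have at most $2B$ times the value of the best solo forecast. With independent features, $K$ rounds and $B$ bits have value at most $\sigma\sqrt{2KB}$. Neither bound depends on the size of the views or the number of agents.

2. **The bounds are sharp, and actions have no such guarantee (Section 4).** Even for two agents and two rounds, the best protocol can beat unlimited exchange of exact probabilities by a factor of about $\sqrt B$. Action exchange can have value zero on a monotone task that two bits solve.

3. **Some collaboration gaps cannot be closed (Section 5).** When the input is divided at random, bounded communication is useless exactly when the monotone target is noise sensitive. The quantitative form of this statement shows that random mazes require polynomially many bits. This holds for square mazes at the critical wall density, and for long mazes at the 30% wall density used in the experiments above.

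The proof transports the true input, one message at a time, to a *shadow input* that is independent of the conversation. This follows the round elimination of Brody et al. (2010) and the hybrid argument of O'Donnell et al. (2005). The new step is to transport in a metric defined by the task itself. For a monotone task, the fluctuations of every Lipschitz function in this metric are controlled by those of the speaker's calibrated forecast. Appendix A discusses these and other connections.

## 2 Preliminaries

There are $m\ge2$ agents. Agent $j$ observes a view $x_j$ in a finite set $\mathcal X_j$. The views are independent, with laws $\mu_j$ and joint law $\mu$. The correct action is $a^\star\in\{0,1\}$. We write
$$f(x)=\Pr(a^\star=1\mid x),\qquad p_0=\mathbb E f(x)$$
for the full-information posterior and the prior. Mutual information is measured in nats.

**Communication protocol.** A protocol has $K$ rounds. In round $k$, the history $\Pi_{k-1}=(M_1,\dots,M_{k-1})$ determines a speaker $s(k)$. The speaker broadcasts a message $M_k$ from a finite set, drawn from a distribution that depends only on $x_{s(k)}$ and $\Pi_{k-1}$. The transcript is $\Pi=\Pi_K$. Computation is unrestricted.

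A protocol *uses $B$ bits* if the messages available after each history form a prefix-free set of binary strings, and the total length is always at most $B$. Such a protocol satisfies $I(\Pi;x)\le B\ln2$. It can also be run as $B$ rounds of one bit each. Public coins and other shared information are handled by conditioning on them.

**Definition 2.1 (Value).** The value of a random variable $Z$ is
$$V(Z)=\mathbb E\,\bigl|\Pr(a^\star=1\mid Z)-p_0\bigr|=\max_{|h|\le1}\operatorname{Cov}\bigl(a^\star,h(Z)\bigr).$$

If $p_0=1/2$, the best accuracy attainable from $Z$ is exactly $1/2+V(Z)$. In any decision problem about $a^\star$ with utilities in $[0,1]$, observing $Z$ gains at most $V(Z)$, because the optimal utility is 1-Lipschitz in the posterior. If the final decision-maker also uses its own view, we let it append one bit saying whether its posterior exceeds $p_0$. The extended transcript has the same value as the transcript and that view together.

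**Solo forecasts.** The calibrated forecast of agent $j$ before any communication is $F_j(x_j)=\Pr(a^\star=1\mid x_j)$. Set
$$v_j=\mathbb E|F_j-p_0|,\qquad \sigma_j^2=\operatorname{Var}F_j,\qquad v=\max_jv_j,\qquad \sigma=\max_j\sigma_j .$$
Thus $v_j$ is the value of this forecast, and $\sigma_j^2$ is its improvement in squared loss over the prior. The single bit $\mathbf 1\{F_j>p_0\}$ already has value $v_j$. Since $\sigma_j^2=\mathbb E[(F_j-p_0)(F_j-\tfrac12)]$, we have
$$2\sigma_j^2\le v_j\le\sigma_j. \tag{1}$$

**Definition 2.2 (Monotone task).** A task is *monotone* if each $\mathcal X_j$ has a partial order such that:

1. $f$ is nondecreasing in each view;
2. each $\mu_j$ is *positively associated*, meaning that any two nondecreasing functions on $\mathcal X_j$ have nonnegative covariance.

The task has *independent features* if each view is a vector of independent real-valued coordinates, ordered coordinatewise. In that case the second condition holds automatically (Harris, 1960).

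Examples include connectivity of a network with independently failing links, existence of a matching among independently available pairs, and completion of a schedule with independent delays before a deadline. Appendix B shows that none of the assumptions can be dropped.

## 3 How much can a conversation add to one forecast?

**Theorem 3.1 (Every bit is worth at most two forecasts).** *On a monotone task, every protocol that uses $B$ bits satisfies*
$$V(\Pi)\le 2B\,v .$$

*Proof sketch.* Measure the distance between two views of agent $j$ by their average effect on the answer:
$$d_j(u,u')=\mathbb E_{x_{-j}\sim\mu_{-j}}\bigl|f(u,x_{-j})-f(u',x_{-j})\bigr|. \tag{2}$$
We maintain a shadow input $z$, initially equal to $x$, that is independent of the transcript so far. A new message biases only the speaker's shadow view, and we transport that view back to its prior. The other shadow views still follow their priors, so the expected change in $f(z)$ is a transport cost in $d_j$. The metric is therefore the same in every round.

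By duality, the cost of removing one bit is bounded by the fluctuation of a function $g$ that is 1-Lipschitz for $d_j$. If $u\le u'$, monotonicity gives $d_j(u,u')=F_j(u')-F_j(u)$, so $F_j+g$ and $F_j-g$ are both nondecreasing. Positive association then yields $\mathbb E|g-\mathbb Eg|\le2v_j$. Adding the costs of the $B$ bits proves the theorem.

Language-model agents typically exchange a few long messages. In that regime the dependence on length improves to a square root.

**Theorem 3.2 (Long messages).** *On a monotone task with independent features, every $K$-round protocol satisfies*
$$V(\Pi)\le\sigma\sqrt{2K\,I(\Pi;x)}.$$
*In particular, if it uses $B$ bits, then $V(\Pi)\le\sigma\sqrt{2KB}$.*

*Proof sketch.* Reveal the speaker's features one at a time. The effect of each feature on a Lipschitz function is at most its effect on $F_j$. A weighted Pinsker inequality then bounds the cost of removing a message with information $I$ by $\sigma_j\sqrt{2I}$. The chain rule and Cauchy–Schwarz combine the rounds. Both theorems are proved in Appendix C.

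**A guarantee for probability exchange.** In the protocol of Shi et al. (2026), each speaker announces its posterior given its view and the preceding message. Let every agent speak once, so that $p_k=\Pr(a^\star=1\mid x_k,p_{k-1})$ for $k=1,\dots,m$.

**Corollary 3.3 (Probabilities compete with all protocols).** *Let $\Pi$ be any $K$-round protocol that uses $B\ge1$ bits on a monotone task. Then*
$$V(p_m)\ge \frac{V(\Pi)}{2B}.$$
*With independent features, $p_m$ improves the squared loss of the prior by at least $V(\Pi)^2/(2KB)$.*

Thus the existence of a useful short conversation, however intricate, guarantees that a single pass of probability exchange makes polynomially related progress.

## 4 Can the guarantee be improved?

The main example is a *matching task* with integer parameters $L\ge1$ and $N\ge2$. There are $2L$ agents, arranged in pairs. Each holds a random subset of a universe of size $LN^2$, containing each element independently with probability $1/(LN)$. The correct action is $1$ if the two sets in some pair intersect. This task is monotone and has independent features.

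**Proposition 4.1 (Sharpness).**

*(a) For every $B\ge2$ and $\varepsilon>0$, some monotone task with $B$ agents and $v>0$ has a $B$-bit protocol with $V(\Pi)\ge(1-\varepsilon)Bv$.*

*(b) The matching task has a protocol with $K=2L$ rounds and $I(\Pi;x)\le2LN\ln(eLN)$ such that*
$$V(\Pi)\ge0.43\ge\frac{\sigma\sqrt{2K\,I(\Pi;x)}}{7\sqrt{\ln(eLN)}} .$$

*(c) On the matching task, exchanging exact posteriors for any number of rounds has value at most $\sqrt{3/(LN)}$.*

*(d) There is a two-agent monotone task on which two probability messages determine $a^\star$, while exchanging best-response actions has value zero.*

*Proof sketch.* Part (a) uses the OR of rare bits. For (b), one agent in each pair lists its set and the other reports whether there is a match. For (c), symmetry forces every posterior to depend only on the sizes of the sets, which say little about whether they intersect. Part (d) uses the OR of two likely bits, as in the warm-up example of Shi et al. (2026). The proofs are in Appendix D.

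Take $L=1$. Two rounds carrying $O(N\log N)$ nats then beat unlimited probability exchange by a factor of order $\sqrt N$. The square-root loss in Theorem 3.2 is therefore a real cost of communicating only probabilities.

## 5 Mazes with randomly hidden cells

Let $\omega\in\{0,1\}^n$ consist of independent cells, each open (equal to $1$) with probability $q\in(0,1)$. Let $a^\star=f(\omega)$ for a nondecreasing Boolean function $f$.

**Random masks.** A mask is a public partition of the cells into views, independent of $\omega$. We allow two distributions. Either each cell goes independently to a uniformly random one of the $m$ agents, or two agents receive uniformly random complementary halves. We regard the mask as part of the transcript, and do not charge bits for it.

Let $\omega'$ be obtained from $\omega$ by resampling each cell independently with probability $1/2$. Define
$$\operatorname{Stab}(f)=\operatorname{Cov}\bigl(f(\omega),f(\omega')\bigr).$$
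A sequence of functions is *noise sensitive*, in the sense of Benjamini, Kalai and Schramm (1999), exactly when $\operatorname{Stab}(f)\to0$.

**Theorem 5.1 (Noise sensitivity forces communication).** *Under a random mask, every $K$-round protocol that uses $B$ bits satisfies*
$$V(\Pi)\le2\sqrt{KB\operatorname{Stab}(f)} .$$
*Regardless of the number of rounds, $V(\Pi)\le2B\sqrt{\operatorname{Stab}(f)}$. Conversely, for two agents with independently assigned cells, one thresholded forecast has value at least $2\operatorname{Stab}(f)$.*

*Proof sketch.* The Fourier expansion of $f$ shows that $\sigma^2$ has mean at most $2\operatorname{Stab}(f)$ over the mask. Apply Theorem 3.2 to each mask. The converse follows from (1).

For two agents with independently assigned cells, this is a dichotomy. If $\operatorname{Stab}(f)$ stays bounded below, one forecast has constant value. If it tends to zero, every conversation with $o(\operatorname{Stab}(f)^{-1/2})$ bits has vanishing value.

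**Maze task.** A rectangular maze is *solvable* if a path of open cells, with consecutive cells sharing a side, joins its left and right boundaries. Let $q_c\approx0.593$ be the critical probability of site percolation on the square grid. We consider three families.

1. *Critical square mazes:* the $N\times N$ grid with $q=q_c$.
2. *Critical hexagonal mazes:* an $N\times N$ region tiled by unit hexagons, with $q=1/2$.
3. *Long mazes:* any fixed $q\in(q_c,1)$, on a grid of height $w\to\infty$. The length $N$ is the least for which the maze is solvable with probability at most $1/2$. Here $w=\Theta(\log N)$.

The third family includes $q=0.7$, since $q_c<0.68$ (Wierman, 1995).

**Theorem 5.2 (Mazes require polynomial communication).** *For each family there are constants $c,C>0$ such that the following holds for all large $N$. The maze is solvable with probability in $[1/C,\,1-1/C]$. If $a^\star$ indicates solvability, then under a random mask every $K$-round protocol that uses $B$ bits satisfies*
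$$V(\Pi)\le C\sqrt{KB}\;N^{-c}.$$
*For hexagonal mazes, any $c<1/4$ is allowed. In that family, constant value requires $N^{1/2-o(1)}$ bits with a bounded number of rounds, and $N^{1/4-o(1)}$ bits with any number of rounds.*

*Proof sketch.* Known percolation and noise-sensitivity estimates give $\operatorname{Stab}(f)\le N^{-\Omega(1)}$ in each family. Apply Theorem 5.1.

The same obstruction applies to choosing a move. Place two independent mazes from one family on either side of an open corridor. The agents stand in the corridor and must decide which way to go.

**Corollary 5.3 (A gap that no short conversation closes).** *Condition on exactly one of the two mazes being solvable. Under a random mask, a $K$-round, $B$-bit protocol whose last bit names a side is correct with probability at most*
$$\tfrac12+O\bigl(\sqrt{KB}\,N^{-c}\bigr).$$
*An agent with the full map is correct with probability one.*

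In particular, a bounded number of probability messages can help by a constant only if they carry polynomially many digits, however well calibrated they are. Appendix E proves the results of this section.

## A Additional Related Work

**Agreement and short protocols.** Aumann (1976) and Aaronson (2005) study when and how quickly Bayesian agents agree. Chu and Shen (2026) measure the information lost by local probability reports. The closest comparison of agreement with arbitrary protocols is that of Bedaywi et al. (2026). For games of communication complexity $B$, they show that lasting agreement on an action guarantees utility $2^{-B/2}$, and that this is tight. They also efficiently construct a protocol with $2^{O(B)}/\varepsilon^2$ bits that comes within $\varepsilon$ of the best $B$-bit protocol. Their model allows dependent views and arbitrary rewards, and they measure utility where we measure movement from the prior. Our class of tasks is narrower and our loss is polynomial. An exponential loss would give only a logarithmic lower bound in Section 5.

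**Round elimination and decision trees.** Brody et al. (2010) remove a message from a Gap-Hamming protocol by moving the sender's input a short distance, using concentration on the sphere. Lemma C.1 is a transport version of this idea for an arbitrary task. When each agent holds one bit and reveals it on speaking, the shadow inputs are the hybrids of O'Donnell et al. (2005). Theorem 3.1 can be read as a communication analogue of their inequality for monotone functions, in which a query may be any function of one agent's view.

**Correlation and transport inequalities.** Controlling $g$ by a function $F$ for which $F\pm g$ are nondecreasing is an idea of Newman (1980). The proof of Lemma C.4 uses the coordinatewise method of Marton (1986), with a weighted Pinsker inequality in the spirit of Bolley and Villani (2005).

**Distributional lower bounds.** Babai et al. (1986) proved an $\Omega(\sqrt n)$ bound for set disjointness under a product distribution. On the two-agent matching task, Theorem 3.2 gives $\Omega(\sqrt n/K)$. This matches their order for bounded $K$ and is weaker otherwise. Chakrabarti et al. (2008) prove lower bounds for specific problems under random partitions. The noise-sensitivity estimates we use are due to Schramm and Steif (2010), Garban et al. (2010), and Keller and Kindler (2013). We know of no earlier result that converts such estimates into polynomial communication bounds for all monotone functions, or that gives a polynomial communication bound for critical percolation crossings on random inputs.

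## B Why Each Assumption in Section 3 Is Needed

**Monotonicity.** Let $a^\star$ be the XOR of two independent fair bits. Then $v=0$, and two bits have value $1/2$.

**Positive association.** In the same task, declare the two values of each view incomparable. Now $f$ is trivially nondecreasing, and only association fails.

**Independence between views.** Let $x_1$ be uniform on $\{1,\dots,n\}$, let $a^\star$ be an independent fair bit, and set $x_2=a^\star-x_1$. The answer is the nondecreasing function $\mathbf 1\{x_1+x_2\ge1\}$. Each view is totally ordered, so its law is associated. The first agent's forecast is always $1/2$. The second agent's forecast is $1/2$ unless $x_2\in\{0,-n\}$, which gives $v=1/(2n)$. Yet the parities of the two views determine $a^\star$, so two bits have value $1/2$.

## C Proofs for Section 3

The function $d_j$ in (2) is a pseudometric on $\mathcal X_j$. For a distribution $\nu$ on $\mathcal X_j$, let $W_j(\nu,\mu_j)$ be the minimum of $\mathbb E\,d_j(u,u')$ over couplings with $u\sim\nu$ and $u'\sim\mu_j$. Let $\mathcal L_j$ be the set of functions that are 1-Lipschitz for $d_j$. Kantorovich duality states that
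$$W_j(\nu,\mu_j)=\max_{g\in\mathcal L_j}\bigl(\mathbb E_\nu g-\mathbb E_{\mu_j}g\bigr). \tag{3}$$

A *channel* $Q$ for agent $j$ assigns a distribution over a finite message set to each view. With $u\sim\mu_j$ and $M\sim Q(\cdot\mid u)$, define its cost and its information by
$$c_j(Q)=\mathbb E_M\,W_j\bigl(\operatorname{Law}(u\mid M),\mu_j\bigr),\qquad I(Q)=I(u;M).$$

### C.1 The shadow input

The first lemma uses independence of the views, but not monotonicity.

**Lemma C.1 (Decoupling).** *Fix a protocol. For each round $k$ and each history $h$ of length $k-1$ with positive probability, there is a channel $Q_h$ for the next speaker, with that round's message set, such that*
$$I(Q_h)\le I(M_k;x\mid\Pi_{k-1}=h).$$
*Moreover, $(x,\Pi)$ can be coupled with an input $z\sim\mu$, independent of $\Pi$, so that*
$$V(\Pi)\le\mathbb E|f(x)-f(z)|\le\sum_{k=1}^K\mathbb E\,c_{s(k)}\bigl(Q_{\Pi_{k-1}}\bigr). \tag{4}$$

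*Proof.* Draw $x$ and put $z^0=x$. We generate $M_1,z^1,M_2,z^2,\dots$ in this order, using fresh randomness at each step. Every message is drawn from the true input $x$ according to the protocol, so $(x,\Pi)$ has the correct law. We maintain the following invariant.

> $(*_k)$ Given $\Pi_k$, the pairs $(x_i,z_i^k)$, $i=1,\dots,m$, are mutually independent, and $z_i^k\sim\mu_i$ for every $i$.

Independence of the views gives $(*_0)$. Assume $(*_{k-1})$, condition on $\Pi_{k-1}=h$, and let $j$ be the speaker.

The message $M_k$ is generated from $x_j$ and fresh randomness. Hence the triple $(x_j,z_j^{k-1},M_k)$ and the other $m-1$ pairs are mutually independent. Let $Q_h$ be the conditional law of $M_k$ given $z_j^{k-1}$. The input of this channel has law $\mu_j$, and $z_j^{k-1}\to x_j\to M_k$ is a Markov chain. Data processing gives
$$I(Q_h)\le I(M_k;x_j\mid\Pi_{k-1}=h)=I(M_k;x\mid\Pi_{k-1}=h).$$

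Now condition also on $M_k=t$. This does not change the joint law of the other agents' pairs. Let $\nu$ be the conditional law of $z_j^{k-1}$, and fix an optimal coupling of $\nu$ with $\mu_j$. Draw $z_j^k$ from this coupling given its first coordinate $z_j^{k-1}$. Put $z_i^k=z_i^{k-1}$ for $i\ne j$.

Given $(h,t)$, we have $z_j^k\sim\mu_j$, and the triple $(x_j,z_j^{k-1},z_j^k)$ is independent of the other pairs. This proves $(*_k)$. It also shows that $z_{-j}^k$ has law $\mu_{-j}$ and is independent of $(z_j^{k-1},z_j^k)$. By (2),
$$\mathbb E\bigl[\,|f(z^k)-f(z^{k-1})|\;\big|\;h,t\bigr]=\mathbb E\bigl[d_j(z_j^{k-1},z_j^k)\;\big|\;h,t\bigr]=W_j(\nu,\mu_j).$$
The average of the right side over $t$ is $c_j(Q_h)$.

Set $z=z^K$. The triangle inequality gives the second inequality in (4). By $(*_K)$, the input $z$ has law $\mu$ given $\Pi$, so $\mathbb E[f(z)\mid\Pi]=p_0$. Therefore
$$V(\Pi)=\mathbb E\,\bigl|\mathbb E[f(x)-f(z)\mid\Pi]\bigr|\le\mathbb E|f(x)-f(z)|. \qquad\square$$

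**Lemma C.2 (The forecast dominates Lipschitz functions).** *On a monotone task, if $g\in\mathcal L_j$ and $u\le u'$, then*
$$|g(u')-g(u)|\le F_j(u')-F_j(u).$$
*In particular, $F_j+g$ and $F_j-g$ are nondecreasing.*

*Proof.* By independence, $F_j(u)=\mathbb E f(u,x_{-j})$. Since $f(u',x_{-j})\ge f(u,x_{-j})$ for every $x_{-j}$, the absolute value in (2) can be removed. Thus $d_j(u,u')=F_j(u')-F_j(u)$. $\square$

### C.2 Proof of Theorem 3.1

**Lemma C.3 (Cost of one bit).** *On a monotone task, every channel $Q$ with a binary output satisfies $c_j(Q)\le2v_j$.*

*Proof.* Let $r(u)=Q(1\mid u)$ and $\alpha=\mathbb E r$. If $\alpha\in\{0,1\}$, the cost is zero. Otherwise the two posteriors $\nu_1,\nu_0$ satisfy
$$\alpha(\nu_1-\mu_j)=(r-\alpha)\mu_j=-(1-\alpha)(\nu_0-\mu_j).$$
The class $\mathcal L_j$ is closed under negation, so (3) gives
$$c_j(Q)=2\max_{g\in\mathcal L_j}\operatorname{Cov}(g,r)=\max_{g\in\mathcal L_j}\operatorname{Cov}(g,2r-1)\le\max_{g\in\mathcal L_j}\mathbb E|g-\mathbb Eg|.$$

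Fix $g\in\mathcal L_j$ and put $U_\pm=(F_j\pm g)/2$. Both functions are nondecreasing by Lemma C.2. So is $\xi=\operatorname{sign}(U_+-\mathbb EU_+)$. Association gives $\operatorname{Cov}(U_-,\xi)\ge0$, and hence
$$\mathbb E|U_+-\mathbb EU_+|=\operatorname{Cov}(U_+,\xi)\le\operatorname{Cov}(U_++U_-,\xi)=\operatorname{Cov}(F_j,\xi)\le v_j .$$
The same argument applies to $U_-$. Since $g=U_+-U_-$, we get $\mathbb E|g-\mathbb Eg|\le2v_j$. $\square$

To prove Theorem 3.1, run the protocol as $B$ one-bit rounds, padding with constant bits if necessary. By Lemma C.3, each of the $B$ terms in (4) is at most $2v$. $\square$

### C.3 Proof of Theorem 3.2

We use the following inequality from a standard proof of Pinsker's inequality. For distributions $\rho,\pi$ on a finite set, with $\pi$ of full support,
$$\sum_a\frac{(\rho(a)-\pi(a))^2}{\rho(a)+2\pi(a)}\le\frac23\operatorname{KL}(\rho\,\|\,\pi). \tag{5}$$
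To check it, let $\psi(r)=(2r+4)(r\ln r-r+1)-3(r-1)^2$. Then $\psi(1)=\psi'(1)=0$ and $\psi''(r)=4(r\ln r-r+1)/r\ge0$, so $\psi\ge0$. Substitute $r=\rho(a)/\pi(a)$, multiply by $\pi(a)/(3r+6)$, and sum over $a$.

**Lemma C.4 (Cost of a long message).** *On a monotone task with independent features, every channel satisfies $c_j(Q)\le\sigma_j\sqrt{2I(Q)}$.*

*Proof.* Write $F=F_j$ and $u=(u_1,\dots,u_n)$, where the coordinates are independent with laws $\pi_i$. We may assume that each $\pi_i$ has full support. For a function $G$ of $u$, let $G^i(u_{\le i})$ denote its average over $u_{>i}$ under the prior.

For each message $t$, choose $g_t\in\mathcal L_j$ attaining (3) for $\nu=\operatorname{Law}(u\mid M=t)$. Telescoping gives
$$c_j(Q)=\mathbb E\bigl[g_M(u)-g_M^0\bigr]=\sum_{i=1}^n\mathbb E\bigl[g_M^i(u_{\le i})-g_M^{i-1}(u_{<i})\bigr]. \tag{6}$$

Fix $i$ and condition on $(M,u_{<i})$. Let $\rho_i$ be the conditional law of $u_i$, and set
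$$\varphi(a)=g_M^i(u_{<i},a),\qquad D_i(a)=F^i(u_{<i},a)-F^{i-1}(u_{<i}).$$
The conditional expectation of the $i$th term of (6) is $\sum_a\varphi(a)(\rho_i(a)-\pi_i(a))$.

Any two values $a,a'$ of the $i$th feature are comparable. Apply Lemma C.2 to views that differ only in this feature, and average over $u_{>i}$ under the prior. This yields
$$|\varphi(a)-\varphi(a')|\le|D_i(a)-D_i(a')|\le|D_i(a)|+|D_i(a')|.$$
The intervals $[\varphi(a)-|D_i(a)|,\ \varphi(a)+|D_i(a)|]$ therefore intersect pairwise, so they have a common point $b$. Subtract $b$ from $\varphi$, and then use Cauchy–Schwarz and (5):
$$
\begin{aligned}
\sum_a\varphi(a)(\rho_i(a)-\pi_i(a))
&\le\sum_a|D_i(a)|\,|\rho_i(a)-\pi_i(a)|\\
&\le\Bigl(\sum_aD_i(a)^2\bigl(\rho_i(a)+2\pi_i(a)\bigr)\Bigr)^{1/2}\Bigl(\tfrac23\operatorname{KL}(\rho_i\|\pi_i)\Bigr)^{1/2}.
\end{aligned}
$$

The function $D_i$ depends on $u_{<i}$ but not on $M$, and $\mathbb E[\rho_i\mid u_{<i}]=\pi_i$. By orthogonality of martingale increments,
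$$\sum_i\mathbb E\sum_aD_i(a)^2\bigl(\rho_i(a)+2\pi_i(a)\bigr)=3\sum_i\mathbb E(F^i-F^{i-1})^2=3\sigma_j^2 .$$
By independence of the features and the chain rule,
$$\sum_i\mathbb E\operatorname{KL}(\rho_i\|\pi_i)=\sum_iI(u_i;M\mid u_{<i})=I(Q).$$
A further application of Cauchy–Schwarz, over $i$ and the conditioning, bounds (6) by $(3\sigma_j^2)^{1/2}(\tfrac23I(Q))^{1/2}=\sigma_j\sqrt{2I(Q)}$. $\square$

Theorem 3.2 now follows from Lemmas C.1 and C.4. Using Jensen's inequality, then Cauchy–Schwarz and the chain rule,
$$V(\Pi)\le\sigma\sum_{k=1}^K\mathbb E\sqrt{2I(Q_{\Pi_{k-1}})}\le\sigma\sum_{k=1}^K\sqrt{2I(M_k;x\mid\Pi_{k-1})}\le\sigma\sqrt{2K\,I(\Pi;x)}. \qquad\square$$

### C.4 Proof of Corollary 3.3

Each $p_k$ is a posterior, so $\Pr(a^\star=1\mid p_k)=p_k$. Its value is therefore $\mathbb E|p_k-p_0|$, and its improvement in squared loss is $\operatorname{Var}p_k$. The tower property gives
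$$\mathbb E[p_k\mid x_k]=F_k,\qquad \mathbb E[p_k\mid p_{k-1}]=p_{k-1}.$$
By Jensen's inequality and induction, $V(p_m)\ge v$ and $\operatorname{Var}p_m\ge\sigma^2$. Apply Theorems 3.1 and 3.2. $\square$

## D Proofs for Section 4

**Part (a).** Give each of $B$ agents an independent bit with mean $\theta$, and let $a^\star$ be their OR. Then $v=2\theta(1-\theta)^B$. Announcing all the bits has value $2p_0(1-p_0)$, where $p_0=1-(1-\theta)^B$. The ratio of the two values is $p_0/\theta$, which tends to $B$ as $\theta\to0$.

**Part (b).** Write $\theta=1/(LN)$ and $n=LN^2$. There are $Ln=\theta^{-2}$ possible matches, each present independently with probability $\theta^2\le1/4$. Hence
$$1-p_0=(1-\theta^2)^{1/\theta^2}\in\bigl[(3/4)^4,\ e^{-1}\bigr].$$

In each pair, the first agent announces its set and the second reports whether the sets intersect. This takes $K=2L$ rounds and determines $a^\star$, so $V(\Pi)=2p_0(1-p_0)\ge0.43$. One set has entropy at most $n\theta\ln(e/\theta)=N\ln(eLN)$. Thus
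$$I(\Pi;x)\le L\bigl(N\ln(eLN)+\ln2\bigr)\le2LN\ln(eLN).$$

An agent whose set has size $S$ has solo forecast $1-(1-\theta)^S(1-\theta^2)^{(L-1)n}$. This is $\theta$-Lipschitz in $S$, and $\operatorname{Var}S\le N$. So $\sigma^2\le\theta^2N=1/(L^2N)$, and
$$\sigma\sqrt{2K\,I(\Pi;x)}\le\sqrt{8\ln(eLN)}.$$
The claim follows because $\sqrt8/7<0.43$.

**Part (c).** We show by induction that every message is a function of the set sizes. The argument applies whether the speaker conditions on the whole history or only on the last message.

Apply one permutation of the universe to both sets in the speaker's pair. This preserves the distribution and the answer. By the induction hypothesis, it also preserves the earlier messages. The speaker's posterior therefore depends on its own set only through its size, which completes the induction.

It follows that the value is at most $\sqrt{\operatorname{Var}G}$, where $G$ is the posterior given all $2L$ sizes. Generate an agent's set as an initial segment of a uniformly random ordering of the universe. The next element lies in the partner's set with probability $T/n$, where $T$ is the size of that set. So $G$ is $(T/n)$-Lipschitz in the size of the agent's set. The Efron–Stein inequality gives
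$$\operatorname{Var}G\le2L\cdot N\cdot\frac{\mathbb ET^2}{n^2}\le\frac{2LN(N^2+N)}{L^2N^4}\le\frac3{LN}.$$

**Part (d).** Let $a^\star$ be the OR of two independent bits with mean $3/5$. Each solo forecast is $3/5$ or $1$, so the first proposed action is always $1$. This message reveals nothing, and by induction every later action is also $1$. In contrast, the first probability message reveals the first bit, and the second equals $a^\star$. $\square$

## E Proofs for Section 5

Write $f=\sum_S\hat f(S)\chi_S$ in the orthonormal basis
$$\chi_S(\omega)=\prod_{i\in S}\frac{\omega_i-q}{\sqrt{q(1-q)}}.$$
Then $\operatorname{Stab}(f)=\sum_{S\ne\emptyset}2^{-|S|}\hat f(S)^2$.

### E.1 Proof of Theorem 5.1

Let $A_j$ be the set of cells given to agent $j$. For each mask, the task is monotone with independent features, its prior is $p_0$, and
$$\sigma_j^2=\sum_{\emptyset\ne S\subseteq A_j}\hat f(S)^2 .$$
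Both mask distributions satisfy $\sum_j\Pr(S\subseteq A_j)\le2^{1-|S|}$ for nonempty $S$. Consequently,
$$\mathbb E\sigma^2\le\sum_j\mathbb E\sigma_j^2\le2\operatorname{Stab}(f).$$
Apply Theorem 3.2 to each mask and average:
$$V(\Pi)\le\sqrt{2KB}\;\mathbb E\sigma\le2\sqrt{KB\operatorname{Stab}(f)}.$$
Every $B$-bit protocol can be run with $K=B$, which gives the second bound.

For two agents with independently assigned cells, $\mathbb E\sigma_1^2=\operatorname{Stab}(f)$. By (1), the bit $\mathbf 1\{F_1>p_0\}$ has value $\mathbb Ev_1\ge2\operatorname{Stab}(f)$. $\square$

### E.2 Known results used for mazes

The first two facts are classical (Russo, 1981; Kesten, 1982).

**(P1) Critical crossings.** In critical square and hexagonal mazes, the probability of a left-right crossing is bounded away from $0$ and $1$. On the square grid at $q_c$, there are $C_0<\infty$ and $\alpha\in(0,1)$ such that a given cell is joined by an open path to distance $r\ge1$ with probability at most $C_0r^{-\alpha}$.

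**(P2) Walls above criticality.** A *wall path* is a path of closed cells in which diagonal steps are allowed. A rectangular grid maze is unsolvable exactly when a wall path joins its top and bottom. For $q>q_c$, there are $C_1,\kappa>0$ such that a given cell is joined by a wall path to $\ell_\infty$-distance at least $r$ with probability at most $C_1e^{-\kappa r}$.

**(P3) The hexagonal spectrum** (Garban et al., 2010, Theorem 1.1 and equations (1.6)–(1.7)). Let $f$ indicate solvability of the critical hexagonal maze. Let $\mathcal S$ be the random set whose probabilities are the squared Fourier coefficients of $2f-1$. Then $\mathbb E|\mathcal S|=N^{3/4+o(1)}$. For $1/\mathbb E|\mathcal S|\le\lambda\le1$,
$$\Pr\bigl(0<|\mathcal S|\le\lambda\,\mathbb E|\mathcal S|\bigr)=O\bigl(\lambda^{2/3+o(1)}\bigr),$$
where the last $o(1)$ tends to zero with $\lambda$, uniformly in $N$.

**(P4) Influences** (Keller and Kindler, 2013, Theorem 7). Call a cell *pivotal* if flipping it changes $f$, and let $\operatorname{Inf}_i$ be the probability that cell $i$ is pivotal. For each $q\in(0,1)$ there is $\beta>0$ such that every Boolean function satisfies
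$$\operatorname{Stab}(f)\le(6e+1)\Bigl(q(1-q)\sum_i\operatorname{Inf}_i^2\Bigr)^{\beta}.$$

We also need the revealment inequality of Schramm and Steif (2010). We reproduce their argument to confirm that it applies to every $q$.

**Lemma E.1 (Schramm–Steif).** *Suppose a randomized algorithm determines a function $f$ with values in $\{0,1\}$ by reading cells one at a time, and reads each cell with probability at most $\delta$. Then $\operatorname{Stab}(f)\le2\delta$.*

*Proof.* Fix $k\ge1$ and let $g=\sum_{|S|=k}\hat f(S)\chi_S$. Let $J$ be the set of cells read, and let $\mathcal F$ record the algorithm's coins and observations. Given $\mathcal F$, the unread cells retain their product law.

As a function of the unread cells, $g$ has constant coefficient $\mathbb E[g\mid\mathcal F]$. Its coefficient on each $S$ of size $k$ disjoint from $J$ is still $\hat f(S)$. Parseval's identity gives
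$$\mathbb E[g^2\mid\mathcal F]\ge\mathbb E[g\mid\mathcal F]^2+\sum_{|S|=k,\ S\cap J=\emptyset}\hat f(S)^2 .$$
Since $\Pr(S\cap J\ne\emptyset)\le k\delta$, taking expectations yields $\|\mathbb E[g\mid\mathcal F]\|_2^2\le k\delta\|g\|_2^2$. The function $f$ is $\mathcal F$-measurable, so
$$\|g\|_2^2=\mathbb E[fg]=\mathbb E\bigl[f\,\mathbb E[g\mid\mathcal F]\bigr]\le\sqrt{k\delta}\,\|g\|_2 .$$
Thus $\|g\|_2^2\le k\delta$, and $\operatorname{Stab}(f)\le\delta\sum_{k\ge1}k2^{-k}=2\delta$. $\square$

### E.3 Proof of Theorem 5.2

By Theorem 5.1, it suffices to bound $\operatorname{Stab}(f)$ and to check the probability of solvability. For the two critical families, the latter is part of (P1).

**Critical square mazes.** Choose a column uniformly at random and read it. Then repeatedly read every neighbor of every open cell found. This reveals all open clusters that meet the column. Every left-right crossing meets the column, so the algorithm determines $f$.

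A cell at distance $r\ge2$ from the column is read only if one of its four neighbors has an open path to distance $r-1$. By (P1), each cell is read with probability at most
$$\frac1N\Bigl(3+8C_0\sum_{r=1}^Nr^{-\alpha}\Bigr)=O(N^{-\alpha}).$$
Lemma E.1 gives $\operatorname{Stab}(f)=O(N^{-\alpha})$, so we may take $c=\alpha/2$.

**Critical hexagonal mazes.** Let $k=\lceil\log_2N\rceil$ and apply (P3) with $\lambda=k/\mathbb E|\mathcal S|=N^{-3/4+o(1)}$. Then
$$\operatorname{Stab}(f)\le\Pr(0<|\mathcal S|\le k)+2^{-k}\le N^{-1/2+o(1)}.$$
Hence $V(\Pi)\le\sqrt{KB}\,N^{-1/4+o(1)}$. Constant value requires $KB\ge N^{1/2-o(1)}$. Taking $K$ bounded, or $K=B$, gives the two stated lower bounds.

**Long mazes.** All constants here may depend on $q$. Let $P(\ell)$ be the probability that a maze of length $\ell$ and height $w$ is solvable, with $P(0)=1$. Call a top-bottom wall path a *barrier*. By (P2), a given cell lies on a barrier with probability at most
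$$\eta=C_1e^{-\kappa(w-1)/2}.$$

If adding a column creates the first barrier, that barrier meets the new column. Hence $0\le P(\ell)-P(\ell+1)\le w\eta$. A completely closed column is a barrier, so $P(\ell)\le(1-(1-q)^w)^\ell$. The least $N$ with $P(N)\le1/2$ therefore satisfies
$$P(N)\ge\tfrac12-w\eta,\qquad\frac1{2w\eta}\le N\le\bigl\lceil(1-q)^{-w}\bigr\rceil .$$
Thus $P(N)\to1/2$ and $w=\Theta(\log N)$.

Whether a cell is pivotal is independent of its own state. If a closed cell is pivotal, the maze is unsolvable and the cell lies on every barrier. It follows that $\max_i\operatorname{Inf}_i\le\eta/(1-q)$.

Choose a large constant $D$. By (P2), a union bound and $\log N=O(w)$, the probability that some wall path in the maze reaches distance $Dw$ from its start is at most $1/(Nw)$. Outside this event, every barrier contains at most $w(2Dw+1)$ cells. Hence
$$(1-q)\sum_i\operatorname{Inf}_i=\mathbb E\,\#\{\text{closed pivotal cells}\}\le w(2Dw+1)+1.$$
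Combining the two influence bounds gives $\sum_i\operatorname{Inf}_i^2=O(w^2\eta)=e^{-\Omega(w)}$. By (P4), $\operatorname{Stab}(f)\le e^{-\Omega(w)}=N^{-\Omega(1)}$. $\square$

### E.4 Proof of Corollary 5.3

Let $f_L$ and $f_R$ indicate solvability of the two mazes. Run the protocol on the unconditioned pair. If it is specified only for inputs with exactly one solvable maze, extend it arbitrarily within its message sets.

Let $\xi=1$ if the protocol chooses left and $\xi=-1$ otherwise. Regard $f_L$ and $f_R$ as functions of all the cells, which does not change their stability. They have the same mean $p_0$. By Definition 2.1, Theorem 5.1 and the stability bounds above,
$$\mathbb E[\xi(f_L-f_R)]=\operatorname{Cov}(\xi,f_L)-\operatorname{Cov}(\xi,f_R)\le2C\sqrt{KB}\,N^{-c}.$$
If $P_{\rm succ}$ is the success probability given $f_L\ne f_R$, the left side equals
$$2p_0(1-p_0)\,(2P_{\rm succ}-1).$$
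Since $p_0$ is bounded away from $0$ and $1$, the claim follows. $\square$

## F Limitations

Our results concern independent views and monotone targets. They guarantee that probability exchange obtains a polynomial fraction of the value of a competing protocol. Proposition 4.1 shows that it need not obtain all of that value.

The examples that make the dependence on rounds sharp use a growing number of agents. We do not know whether the factor $\sqrt K$ in Theorem 3.2 can be removed for two agents, and we do not claim that the maze exponents are optimal.

The maze bounds are asymptotic. They do not explain the performance of language models on the $6\times6$ unique-solution mazes of Shi et al. (2026), where a whole view fits in a short message.
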